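# Bayesian sparse learning with pruned stochastic gradient MCMC: the limiting posterior and a sharp convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Bayesian neural networks can be trained by alternating a preconditioned Langevin step, magnitude pruning, and a stochastic approximation step for the hyperparameters. The convergence theorem of Wang, Deng and Lin for this method assumes regularity of a Poisson equation and does not analyze the pruning step. In this work, we prove convergence with pruning included. We show that pruned Langevin dynamics samples the posterior restricted to the vectors of the prescribed sparsity, with the correct probability for every support and without a Metropolis correction. For learning rates $\epsilon_k$ and hyperparameter step sizes $\omega_k=O(\epsilon_k^2)$, the mean square error of the hyperparameters is $\widetilde O(\epsilon_k)+O(B^2)$, where $B$ is the conditional bias of their update. A matching lower bound shows that this is sharp up to logarithms. The last sample converges in total variation with error $\widetilde O(\sqrt{\epsilon_k})+O(B)$. Neither a Poisson equation nor continuity of the gradient is assumed, and the model conditions hold for deep ReLU networks with spike-and-slab priors.

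## 1. Introduction

Deep neural networks usually carry far more weights than they need. Bayesian sparse learning aims to remove the redundant ones while describing the uncertainty in the rest. Its basic sampling tool is stochastic gradient Langevin dynamics (SGLD) [3], often combined with the RMSprop preconditioner [4]. A preconditioner with a fixed decay rate can bias the samples substantially [5], so it should be adapted slowly.

Deng, Zhang, Liang and Lin [2] combined SGLD with stochastic approximation of a spike-and-slab prior and with magnitude pruning (SGLD-SA). Wang, Deng and Lin [1] added a slowly adapted preconditioner (PSGLD-SA). Their main theorem states that the latent variables satisfy
$$
\mathbb E|\theta_k-\theta^*|^2=O\Big(\omega_k+\sup_{i\ge k_0}\mathbb E|\Delta_i|\Big),\tag{1}
$$
where $\Delta_i$ is the mini-batch error in their update. The proof assumes that a Poisson equation for the sampler has uniformly bounded and regular solutions. It does not address pruning, which is discontinuous and confines the samples to a null set of the nominal posterior.

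Related theory also leaves pruning aside. Stochastic approximation driven by unadjusted Langevin steps is studied in [6] for smooth potentials, and convergence to a biased equilibrium is studied in [7]. Li, Luo and Zhang [8] bound the mean square error for adaptive Markov chains, allowing a predictable bias, but assume uniform ergodicity conditions on the kernels. For samplers with discontinuous drift, a total variation error of order $1/2$ is known on finite horizons [9], and long-time bounds are given in [10, 11].

The closest idea is Deep Rewiring [12]. There a weight that crosses zero is replaced by a randomly chosen dormant weight, in order to sample a posterior with a fixed number of connections. Thresholded Langevin proposals have also been used with a Metropolis correction [13]. We know of no earlier identification of the limit, or convergence rate, for unadjusted Langevin dynamics with magnitude pruning.

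Our main contribution is a convergence theorem that includes this step and contains the unpruned algorithm as a special case. All required properties of the sampler are derived from conditions on the model. The constant term in (1), typically of order $n^{-1/2}$ for batch size $n$, becomes a squared bias of order $n^{-2}$. We also show that pruning creates an error of order $\epsilon_k$, so the term $O(\omega_k)$ in (1) cannot be kept. As in [1], we assume a stable mean field and a bounded preconditioner.

Section 2 introduces the model and Section 3 the algorithm. The convergence results are in Section 4. Section 5 presents the lower bound and the application to ReLU networks, and Section 6 concludes. The main proof is given in the appendices.

## 2. SGLD with stochastic approximation under a sparsity constraint

Let $\beta\in\mathbb R^p$ be the model parameters. The latent variables $\theta$ lie in a compact convex set $\Theta$. We write $U_\theta(\beta)$ for the negative log posterior, with the temperature absorbed, and $g_\theta(\beta,\xi)$ for its stochastic gradient on a mini-batch $\xi$.

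Let $I\subset\{1,\dots,p\}$ index the prunable weights, of which $s$ are retained, with $1\le s<|I|$. We also allow $I=\emptyset$ and $s=0$, which means no pruning. A support $S$ is *admissible* if it contains $I^c$ and exactly $s$ elements of $I$. Define
$$
\mathsf X=\bigcup_{S\text{ admissible}}\mathbb R^S,\qquad \pi_\theta(d\beta)\propto e^{-U_\theta(\beta)}\,d\beta\quad\text{on }\mathsf X,
$$
where $d\beta$ is the sum of the Lebesgue measures on the coordinate subspaces $\mathbb R^S$. Without pruning, $\pi_\theta$ is the usual posterior.

Let $H(\theta,\beta)$ be the full-data update direction for $\theta$. Stochastic approximation seeks a root of the mean field
$$
\bar H(\theta)=\int H(\theta,\beta)\,\pi_\theta(d\beta).
$$

## 3. Preconditioned SGLD-SA with pruning

For a positive diagonal matrix $G$, let $T_G$ keep the $s$ prunable entries with the largest scores $|y_i|/\sqrt{G_i}$ and set the other prunable entries to zero. With $\bar G$ the geometric mean of $(G_i)_{i\in I}$, put
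$$
w(\beta,G)=\prod_{i\in I:\ \beta_i\ne0}(G_i/\bar G)^{1/2}.
$$

**Algorithm 1.** Fix $\beta_1\in\mathsf X$ and $\theta_1\in\Theta$. For $k=1,2,\dots$:

1. Draw a fresh mini-batch $\xi_k$, compute $g_k=g_{\theta_k}(\beta_k,\xi_k)$, and update the diagonal preconditioner $G_k$.
2. Draw a fresh $Z_k\sim\mathcal N(0,\mathrm{Id})$ and set
$$\beta_{k+1}=T_{G_k}\big(\beta_k-\epsilon_kG_kg_k+\sqrt{2\epsilon_k}\,G_k^{1/2}Z_k\big).$$
3. If $|\beta_{k+1}|>\log(k+2)$, rescale it to that norm.
4. With $w_k=w(\beta_{k+1},G_k)$, set
$$\theta_{k+1}=\mathrm{Proj}_\Theta\big(\theta_k+\omega_kw_k[H(\theta_k,\beta_{k+1})+\Delta_k]\big).$$

Step 3 guards against superlinear gradients. It acts only finitely often almost surely, and may be omitted when $|g_\theta(\beta,\xi)|\le C(1+|\beta|)$.

If there is no pruning, or if $G_k$ is constant across $I$, then $T_{G_k}$ is ordinary magnitude pruning and $w_k=1$, as in [1, 2]. This includes SGLD-SA, and a pruned layer with a layerwise preconditioner as in [15]. For a preconditioner that varies across $I$, the scores and the weight $w_k$ are modifications of [1].

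## 4. Convergence results

Let $\mathcal F_k$ be the history before iteration $k$.

**Assumption 1.** There are constants $c,C,m>0$ and a positive diagonal matrix $A$ such that the following hold for all $\theta\in\Theta$, $\beta\in\mathsf X$ and $\xi$.

1. $U_\theta$ is locally Lipschitz, $U_\theta(0)=0$, and $U_\theta(\beta)\ge c|\beta|^2-C$. For admissible $S$ and $i\in S$, we have $\mathbb E g_{\theta,i}(\cdot,\xi)=\partial_iU_\theta$ almost everywhere on $\mathbb R^S$.
2. $g$ and $H$ are measurable. Their norms and their Lipschitz constants in $\theta$ are at most $C(1+|\beta|)^m$.
3. $\langle A\beta,g_\theta(\beta,\xi)\rangle\ge c|\beta|^2-C$.

**Assumption 2.** For some $\theta^*\in\Theta$ and $\mu>0$, we have $\langle\theta-\theta^*,\bar H(\theta)\rangle\le-\mu|\theta-\theta^*|^2$ on $\Theta$.

**Assumption 3.**

1. The entries of $G_k$ lie in a fixed compact subinterval of $(0,\infty)$, and $\|G_k-G_{k-1}\|\le C\omega_k$. Let $0<w_-\le w_+$ be deterministic bounds for the resulting weights, over all admissible supports.
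2. $\epsilon_k=\epsilon_0k^{-a}$ and $\omega_k=c_1(k+c_2)^{-\gamma}\le1$, with $0<3a/2<\gamma\le1$. If $\gamma=1$, then $c_1\mu w_-\ge1$.
3. $\mathbb E|\Delta_k|^2\le C$, and $\|\mathbb E[\Delta_k\mid\mathcal F_k,\xi_k,Z_k]\|_{L^2}\le B+C\sqrt{\epsilon_k}$ for large $k$.

The first item holds for the preconditioner of [1],
$$
V_k=(1-\omega_k)V_{k-1}+\omega_k\,g_k\circ g_k,\qquad G_k=\mathrm{diag}(\eta+\sqrt{V_k})^{-1},
$$
if the entries of $V_0$ and $g_k\circ g_k$ are clipped to a fixed compact subinterval of $(0,\infty)$. Convergence of $G_k$ is not assumed.

We begin with the latent variables. Put $q_k=\epsilon_k+\omega_k^2/\epsilon_k^3$.

**Theorem 1.** Under Assumptions 1–3, there is a constant $C$ such that, for all sufficiently large $k$,
$$
\mathbb E|\theta_k-\theta^*|^2\le q_k(\log k)^C+2\Big(\frac{w_+B}{\mu w_-}\Big)^2 .
$$

The proof is in Appendices A and B. If $\gamma\ge2a$, then $q_k=O(\epsilon_k)$. This range includes the exponents $(a,\gamma)=(1/3,0.7)$ used in [1]. For $B=0$, the choice $(1/2,1)$ gives the rate $k^{-1/2}$ up to logarithms.

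The central estimate compares the samples with the probability measure $\pi_{\theta,G}\propto w(\cdot,G)^{-1}\pi_\theta$. We use the total variation norm $\|\nu\|=\sup_{|f|\le1}|\nu f|$.

**Proposition 1.** Let $k'=k+1-\lceil(\log k)^3/\epsilon_k\rceil$. Under Assumptions 1 and 3, for large $k$,
$$
\mathbb E\big\|\mathrm{Law}(\beta_{k+1}\mid\mathcal F_{k'})-\pi_{\theta_{k'},G_{k'-1}}\big\|^2\le q_k(\log k)^C .
$$

Thus a coordinatewise preconditioner tilts the probability of a support $S$ by $\prod_{i\in S}G_i^{-1/2}$, even when it is constant in time. The weight $w_k$ undoes this tilt. We can now treat the model parameters.

**Corollary 1.** Under Assumptions 1–3, for large $k$,
$$
\sup_{|f|\le1}\left|\frac{\mathbb E[w_kf(\beta_{k+1})]}{\mathbb Ew_k}-\pi_{\theta^*}f\right|\le\sqrt{q_k}\,(\log k)^C+CB .
$$
When $w_k=1$, the left side is $\|\mathrm{Law}(\beta_{k+1})-\pi_{\theta^*}\|$.

*Proof.* Assumption 1 gives $|U_\theta-U_{\theta'}|\le C(1+|\beta|)^{m+1}|\theta-\theta'|$ on $\mathsf X$. With the Gaussian tails, this yields $\|\pi_\theta-\pi_{\theta'}\|\le C|\theta-\theta'|$.

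Replacing $G_k$ by $G_{k'-1}$ in $w_k$ costs $O((\log k)^3\omega_k/\epsilon_k)$, and $\omega_k/\epsilon_k\le q_k$. By Proposition 1, up to an error $\sqrt{q_k}(\log k)^C$, the quantity $\mathbb E[w_k(f(\beta_{k+1})-\pi_{\theta^*}f)]$ therefore equals
$$
\mathbb E\,\frac{\pi_{\theta_{k'}}f-\pi_{\theta^*}f}{\pi_{\theta_{k'}}(1/w(\cdot,G_{k'-1}))}.
$$
This is at most $C\,\mathbb E|\theta_{k'}-\theta^*|$ in absolute value. Apply Theorem 1 and divide by $\mathbb Ew_k\ge w_-$. ∎

## 5. Examples

### 5.1 A two-parameter model attaining the rate

Take $p=2$, $I=\{1,2\}$, $s=1$, $U=|\beta|^2/2$, $g=\beta$ and $G_k=\mathrm{Id}$, and omit step 3. Let $H=|\beta|^2-\theta$, $\Theta=[0,3]$ and $\Delta_k=B\in[0,1]$. The assumptions hold with $\theta^*=\mu=1$.

**Theorem 2.** In this example, for every schedule in Assumption 3 there is $c>0$ such that $\mathbb E|\theta_k-\theta^*|^2\ge c\epsilon_k+B^2$ for large $k$. Hence Theorem 1 is sharp up to logarithms whenever $\gamma\ge2a$.

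*Proof.* Put $h_k=\sqrt{2\epsilon_k}$, $u_k=\mathbb E|\beta_k|$ and $v_k=\mathbb E|\beta_k|^2$. The samples do not depend on $\theta$ or $B$. Corollary 1 with $B=0$ and Lemma 1 below thus give $u_k\to\bar u=\sqrt{2/\pi}$.

In law, $|\beta_{k+1}|=\max(|y_1|,|y_2|)$, where $y_1=(1-\epsilon_k)|\beta_k|+h_kZ$, $y_2=h_kZ'$, and $Z,Z'$ are independent standard Gaussians. Let $b_k=\mathbb E(|y_2|-|y_1|)_+$.

Given $\beta_k$, the mean of $y_1$ is nonnegative. Its density therefore satisfies $f(-t)\le f(0)e^{-t^2/2h_k^2}$ for $t\ge0$, and $f\ge e^{-1/2}f(0)$ on $[0,h_k]$. It follows that $\mathbb E(y_1)_-\le Cb_k$.

Next, $(y_2^2-y_1^2)_+\ge|y_2|(|y_2|-|y_1|)_+$. Both factors increase with $|y_2|$, so the product has expectation at least $b_k\mathbb E|y_2|$. For some $c_0,C_0>0$ we obtain
$$
u_{k+1}\le(1-\epsilon_k)u_k+C_0b_k,\qquad v_{k+1}\ge(1-2\epsilon_k)v_k+2\epsilon_k+c_0h_kb_k .
$$
With $\kappa=c_0/C_0$ and $x_k=v_k-1-\kappa h_ku_k$, these inequalities give
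$$
x_{k+1}\ge(1-2\epsilon_k)x_k-\kappa h_k\epsilon_ku_k .
$$
Since $h_k/h_{k+1}=1+o(\epsilon_k)$, we get $\liminf x_k/h_k\ge-\kappa\bar u/2$. Hence $\liminf(v_k-1)/h_k\ge\kappa\bar u/2>0$.

Theorem 1, applied to the direction $H+B$ with zero bias, gives $\mathbb E|\theta_k-1-B|^2\to0$. If $\mathbb E|\theta_k-1|^2$ is to be bounded through its mean, the projection must be controlled, and we do this by high moments. Let $\tilde\theta_k$ follow the same recursion without projection. On a block of $\lceil 1/(10\omega_k)\rceil$ steps near time $k$, split the indices into residue classes modulo $\lceil(\log k)^4/\epsilon_k\rceil$. Here the potential and preconditioner are fixed, so the proof of Proposition 1 gives the following: conditionally on a preceding sample of norm at most $\tfrac12\log k$, the next value of $|\beta|^2$ in the class has mean $1+o(1)$. Each class has a positive power of $k$ elements. Truncation by Lemma 1 and Azuma's inequality then show that, except with probability $O(k^{-r})$ for every $r$, all partial sums of $\omega_j(|\beta_{j+1}|^2-1)$ within such blocks are $o(1)$, uniformly over $k^{1/4}\le j\le k$.

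On this event the recursion for $\theta$ tracks $\dot\theta=1+B-\theta$, whose equilibrium is at distance at least one from the boundary. The projection is therefore inactive after a bounded number of blocks. Its contribution to $\mathbb E\theta_{k+1}-\mathbb E\theta_k$, beyond the recursion for $\tilde\theta$, is thus $O(k^{-r})$ for every $r$.

Consequently $z_k=\mathbb E\theta_k-1-B$ satisfies $z_{k+1}\ge(1-\omega_k)z_k+c\omega_kh_k$ for large $k$. Since $\prod_{j\le k}(1-\omega_j)=O(1/k)$, we get $z_k\ge c'h_k$. Finally, $\mathbb E|\theta_k-1|^2\ge(B+z_k)^2$. ∎

For $B=0$, the right side of (1) is $O(\omega_k)=o(\epsilon_k)$. So (1) fails for this pruned Gaussian model.

### 5.2 Deep ReLU networks with spike-and-slab priors

Let $\mathcal N(x;\beta)$ be a feedforward ReLU network with $D$ dense or convolutional layers, possibly with average pooling. In the model of [1],
$$
U_\theta(\beta)=\sum_{l=1}^N\frac{|y_l-\mathcal N(x_l;\beta)|^2}{2\sigma^2}+\sum_{i\in I}\Big(\frac{\kappa_{0i}|\beta_i|}{\sigma}+\frac{\kappa_{1i}\beta_i^2}{2\sigma^2}\Big)+\sum_{i\notin I}\frac{\beta_i^2}{2\sigma_0^2}+\text{const}.
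$$
Choose $\Theta$ so that $\kappa_{0i}\ge0$, and so that $\sigma$, $\kappa_{1i}$, the prior inclusion probability and its complement are bounded away from zero.

Set $A_{ii}=1$ for weights and $A_{ii}=j$ for biases in layer $j$. Induction over the layers shows that the backpropagated derivatives satisfy $\sum_iA_{ii}\beta_i\partial_i\mathcal N=D\mathcal N$. Since $\langle\mathcal N-y,\mathcal N\rangle\ge-|y|^2/4$, item 3 of Assumption 1 holds for every mini-batch. Items 1 and 2 follow from the piecewise polynomial form of the network and the explicit updates in [1]. Assumption 2 remains a hypothesis.

The mini-batch enters the latent update through the root
$$
\frac{R_b+\sqrt{R_b^2+4R_aR_c}}{2R_a}
$$
of [2]. Only $R_c$ depends on the batch. It is bounded away from zero and, for a fresh batch of size $n$, is unbiased with variance at most $C(1+|\beta|)^{4D}/n$. Taylor's formula and Lemma 1 give $B=O(1/n)$. The constant term in Theorem 1 is then $O(n^{-2})$.

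## 6. Conclusion

Magnitude pruning turns SGLD into a sampler for the posterior under an exact sparsity constraint. We proved this for the adaptive, preconditioned algorithm with discontinuous gradients, and determined the order of the hyperparameter error up to logarithms when $\gamma\ge2a$. The constants depend on the dimension. Pruning by unscaled magnitudes under a preconditioner that varies across the prunable weights is not covered, since it lacks the symmetry used in the proof.

## Appendix A. The pruned chain with frozen parameters

Fix a large $k$ and put
$$
\epsilon=\epsilon_k,\qquad h=\sqrt{2\epsilon},\qquad L=\log k,\qquad \ell=Lh .
$$
We write $u\lesssim v$ for $u\le L^Cv$. A quantity is *negligible* if it is $O(h^r)$ for every $r$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All estimates are uniform in $\theta$ and $G$. From now on, $n$ counts steps.

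### A.1 Moments and normalization

**Lemma 1.** For some $t>0$, $\sup_k\mathbb Ee^{t|\beta_k|^2}<\infty$. The probability that step 3 acts at iteration $k$ is negligible.

*Proof.* Let $\Phi(x)=e^{t\langle x,Ax\rangle}$. Suppose $\langle Ax,u\rangle\ge c|x|^2-C$ and $\epsilon|u|^2=o(1)(1+|x|^2)$. A Gaussian integral gives, for small $t$ and large $k$,
$$
\mathbb E\Phi(x-\epsilon u+hZ)\le e^{t(1-c'\epsilon)\langle x,Ax\rangle+C\epsilon}\le(1-\epsilon)\Phi(x)+C'\epsilon.\tag{2}
$$
Condition on $(\mathcal F_k,\xi_k)$ and take $x=G_k^{-1/2}\beta_k$, $u=G_k^{1/2}g_k$. Then $\langle Ax,u\rangle=\langle A\beta_k,g_k\rangle$, and the size condition follows from step 3 or from linear growth.

Pruning and rescaling decrease $\Phi$. Changing $G_{k-1}$ to $G_k$ multiplies $\langle x,Ax\rangle$ by $1+o(\epsilon)$, which is absorbed in the middle term of (2). Iteration proves the moment bound, also for the vector before step 3. Markov's inequality bounds the probability that this step acts by $Ce^{-cL^2}$. ∎

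Now freeze $(\theta,G,\epsilon)$ and use the coordinates $x=G^{-1/2}\beta$. Assumption 1 is preserved, and $T_G$ becomes magnitude pruning $T$. The measure $\pi_{\theta,G}$ becomes a density $\pi\propto e^{-U}$ on $\mathsf X$, where $U$ and $g$ now denote the rescaled potential and gradient. Put $\hat g=g\,1_{\{|x|\le L^2\}}$, so that $|\hat g|\lesssim1$, and define
$$
P\phi(x)=\mathbb E\phi\big(T(x-\epsilon\hat g(x,\xi)+hZ)\big),\qquad Q\phi(x)=\mathbb E\phi\big(T(x+hZ)\big).
$$
Let $r_1\le\dots\le r_s$ be the magnitudes of the retained prunable entries. Set $r_j=\infty$ for $j>s$, and $d_j=\min(1,r_j)+h$.

### A.2 The chain without drift

For $s=1$, the chain $Q$ is a discrete analogue of Walsh's Brownian motion [14]. For every $s$, it commutes with signed permutations of $I$ and has the following properties.

**(F1)** Since $T$ is a nearest-point map onto $\mathsf X$, we have $|T(x+z)-x|\le2|z|$ for $x\in\mathsf X$.

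**(F2)** Place the retained prunable entries in $s$ slots, giving each newly retained entry the slot of a discarded one. A replacement is larger than the entry it replaces. Each slot magnitude therefore obeys $r'\ge\max(0,r+hZ)$, with independent standard Gaussians $Z$. In particular, w.o.p. $d_j$ stays above $d_j(x)/2$ for $(d_j(x)/\ell)^2$ steps.

**(F3)** Let $J$ index the $s-j$ largest prunable entries of $x$. Let $Q_J$ be the chain that exempts $J$ from pruning and retains $j$ entries of $I\setminus J$. Suppose $r_{j+1}(x)>L^3h$. From any point within $2\ell$ of $x$, the chains $Q$ and $Q_J$ then coincide w.o.p. for $(d_{j+1}(x)/\ell)^2$ steps, because the entries in $J$ stay larger than all fresh noise.

**Lemma 2.** Let $Y_i\ge0$ be adapted and $\tau$ a stopping time. Suppose that, for $i<\tau$,
$$
Y_i+Z_i\le Y_{i+1}\le\max(|Y_i+Z_i|,M_i),
$$
where $Z_i$ is a fresh standard Gaussian and $M_i$ is the largest modulus of at most $p$ fresh standard Gaussians. Suppose also that, for each $C_0$, the conditional probability of $\tau=i+1$ is bounded below on $\{\tau>i,\ Y_i\le C_0\}$. Then
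$$
\mathbb P(\tau>n)\lesssim(1+Y_0)/\sqrt n,\qquad 1\le n\le3h^{-2}.
$$

*Proof.* Let $\chi(y)=y+1-e^{-y}$. Its expected increment from $Y_i=y$ is at most
$$
-(e^{1/2}-1)e^{-y}+Ce^{-cy^2}\le C1_{\{y\le C_0\}}
$$
for a suitable $C_0$. The expected number of visits to $[0,C_0]$ before $\tau$ is bounded. By optional stopping, $Y$ reaches $b=\sqrt n/L$ before $\tau$ with probability at most $(Y_0+C)/b$.

We may assume $b\ge1$. In each block of $\lceil b^2\rceil$ steps, the sum of the $Z_i$ exceeds $b$ with probability at least $c$. So the probability of surviving below $b$ for $n$ steps is at most $Ce^{-cL^2}$. ∎

We apply Lemma 2 to magnitudes in units of $h$, in two ways.

*Survival.* Follow one retained entry until it is pruned. From $Y_i\le C_0$, with probability bounded below, its next magnitude is below $h$ and all other candidates exceed $h$. It is then discarded.

*Regeneration.* Suppose there is one slot. When its magnitude is at most $C_0h$, the law of the prunable block before pruning dominates a fixed multiple of the uniform law on the ball of radius $h$. Splitting off this component defines a time $\tau$. From that time on, the law of the block is invariant under signed permutations.

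**Lemma 3.** Let $0\le n\le3h^{-2}$.

(a) Suppose $y,y'$ have the same unprunable entries, and their sorted prunable magnitudes differ only in entries that are at most $\ell$ in both. If $|\psi|\le1$ is invariant under signed permutations of $I$, then $|Q^n\psi(y)-Q^n\psi(y')|\lesssim(n+1)^{-1}$.

(b) If $s\le1$ and $|x-y|\le\ell$, then $\|\delta_xQ^n-\delta_yQ^n\|\lesssim(n+1)^{-1/2}$.

(c) $\sup_xQ^n(1/d_1)(x)\lesssim(h\sqrt{n+1})^{-1}$.

*Proof.* We may assume $n\ge2$. The unprunable entries are independent Gaussian walks, so it suffices to treat the prunable block.

(a) The sorted magnitudes form a Markov chain. Its next state consists of the $s$ largest of
$$
|r_1+hZ_1|,\dots,|r_s+hZ_s|,\ |hZ_{s+1}|,\dots,|hZ_{|I|}|.
$$
This is a 1-Lipschitz function of $r+hZ_{1:s}$.

We use coupling by change of measure, as in [16]. Start two copies at $r,r'$. At each step, shift the noise of the second by a predictable vector of length at most $|r-r'|/(nh)$, directed to close the gap. The copies meet by time $n$, at a relative entropy cost of at most $|r-r'|^2/(2nh^2)$. By Pinsker's inequality, as a function of the sorted magnitudes,
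$$
\mathrm{Lip}(Q^n\psi)\le1/(h\sqrt n).\tag{3}
$$

Now join the magnitude vectors of $y,y'$ by a segment, and run all its points for $\lfloor n/2\rfloor$ steps with common noise. The endpoint is a Lipschitz function of the segment parameter. At each parameter value there are almost surely no ties, and the derivative vanishes unless a moving entry has survived. Survival has probability $\lesssim n^{-1/2}$. The expected distance between the two endpoints is therefore $\lesssim hn^{-1/2}$. Applying (3) to the remaining steps proves (a).

(b) Write a bounded test function as its average over signed permutations plus a remainder $\psi^\circ$. The average is covered by (3). By regeneration,
$$
|Q^n\psi^\circ(x)|\lesssim\min\{1,(1+|x|/h)/\sqrt n\}.\tag{4}
$$
This settles the case $|x|\le L^3h$.

Otherwise let $n'=\min(\lfloor n/2\rfloor,\lfloor(|x|/\ell)^2\rfloor)$. For $n'$ steps, both chains are w.o.p. Gaussian walks on the same axis, with magnitudes at most $2|x|$. Their laws then differ by $\lesssim(n')^{-1/2}$. Multiplying by the bound (4) for the remaining steps gives $\lesssim n^{-1/2}$.

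(c) By (F2), each slot magnitude stochastically dominates the running maximum of an $n$-step Gaussian walk. W.o.p. this maximum is within $\ell$ of a Brownian maximum, whose law is that of $h\sqrt n\,|Z|$. Integrate $1/(r+h)$ and sum over the slots. ∎

### A.3 Approximate invariance of the constrained posterior

**Lemma 4.** If $|\phi|\lesssim1$ and $|P\phi-\phi|\lesssim\epsilon$ on $\mathsf X$, then $|\pi(P\phi-\phi)|\lesssim h^3$.

*Proof.* Put $F=(Q\phi-\phi)/\epsilon$. For every $n$,
$$
\phi=Q^n\phi-\epsilon\sum_{i<n}Q^iF.\tag{5}
$$

**Step 1: first differences.** Let
$$
D(x)=h^{-1}\sup\{|\phi(y)-\phi(x)|:\ y\in\mathsf X,\ |y-x|\le\ell\}.
$$
Removing the drift changes the law before pruning by $\lesssim h$ in total variation. With (F1), this gives $|F|\lesssim1+D$. Let $M=\sup Dd_2$, which is finite, and fix $0<t\le1/L$.

If $d_2(x)\le2L^3h/t$, then $Dd_2\lesssim1/t$ because $\phi$ is bounded. Otherwise use (5) with $n=\lfloor(td_2(x)/h)^2\rfloor$. By (F3), we may replace $Q$ by a chain with at most one slot. By (F2), $|F|\lesssim(1+M)/d_2(x)$ along its paths w.o.p. Lemma 3(b) yields
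$$
hD(x)\lesssim n^{-1/2}+\epsilon\sqrt n\,(1+M)/d_2(x).
$$
In both cases $Dd_2\le L^{C_0}(1/t+t(1+M))$, with $C_0\ge1$ independent of $t$. Taking $t=L^{-C_0}/2$ gives
$$
D+|F|\lesssim1/d_2.\tag{6}
$$

**Step 2: affine approximation.** Fix an admissible $S$ and let $K_t=e^{t\Delta}$ be the heat semigroup on $\mathbb R^S$. We claim that, on the $\ell$-ball about $x$ in $\mathbb R^S$, the function $\phi$ differs from an affine function by
$$
\lesssim h^2/(d_1(x)d_2(x)).\tag{7}
$$
If $r_1\le L^3h$, this follows from (6).

Otherwise use (5) with $n=\lfloor(d_1/\ell)^2\rfloor$. By (F3) with $j=0$, we may replace $Q^i$ by $K_{i\epsilon}$. The term $i=0$ is $\lesssim h^2/d_2$. By (6), the oscillation of $\phi$ within distance $d_1/2$ is $\lesssim d_1/d_2$. Differentiating the Gaussian kernel twice gives, on the $\ell$-ball,
$$
|\nabla^2K_{n\epsilon}\phi|\lesssim\frac1{d_1d_2},\qquad\epsilon\sum_{1\le i<n}|\nabla^2K_{i\epsilon}F|\lesssim\sum_{1\le i<n}\frac1{i\,d_2}\lesssim\frac1{d_2}.
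$$
Taylor's formula proves (7).

**Step 3: motion on a fixed support.** For $x\in\mathbb R^S$, let $P_S\phi(x)=\mathbb E(K_\epsilon\phi)(x-\epsilon\hat g_S)$. Expand to first order in $\epsilon\hat g_S$. By (6), the remainder is $\lesssim\epsilon^2/(hd_2)\lesssim h^3/d_2$. We have $\pi\nabla U=-\nabla\pi$, and the region $|x|>L^2$ contributes negligibly. Integration by parts gives
$$
\left|\int_{\mathbb R^S}\pi\,(P_S\phi-\phi)-\int_0^\epsilon\!\!\int_{\mathbb R^S}\nabla\pi\cdot\nabla(K_\epsilon-K_t)\phi\;dx\,dt\right|\lesssim h^3\int_{\mathbb R^S}\frac{\pi}{d_2}.
$$
The operator $K_\epsilon-K_t$ annihilates affine functions. Hence (7) implies
$$
|\nabla(K_\epsilon-K_t)\phi|\lesssim t^{-1/2}h^2/(d_1d_2).
$$
The singularities of $1/(d_1d_2)$ lie in distinct coordinates and integrate to logarithms, so $\int(\pi+|\nabla\pi|)/(d_1d_2)\lesssim1$. We conclude that
$$
\left|\int_{\mathbb R^S}\pi\,(P_S\phi-\phi)\right|\lesssim h^3.
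$$

**Step 4: changes of support.** It remains to integrate $(P-P_S)\phi$, where $S$ is the support of $x$. The contribution from outside $\Omega=\{r_1\le\ell,\ |x|\le L\}$ is negligible, and
$$
\int_\Omega dx/d_2\lesssim h.\tag{8}
$$
By (6), removing the drift changes $(P-P_S)\phi$ by $\lesssim h^2/d_2$. It therefore suffices to bound $\int_\Omega\pi\,\mathcal R\phi$, where
$$
\mathcal R\phi(x)=\mathbb E\big[\phi(T(x+hZ))-\phi((x+hZ)_S)\big].
$$

Let $x^{(j)}$ be $x$ with its $j$ smallest retained prunable entries set to zero. Decompose $\pi=\sum_{j=0}^sc_j$, with
$$
c_j(x)=\pi(x^{(j)})-\pi(x^{(j+1)})\quad(j<s),\qquad c_s(x)=\pi(x^{(s)}).
$$
Then $|c_j|\lesssim d_{j+1}$. For $j=0$, (6) gives $|c_0\mathcal R\phi|\lesssim h^2/d_2$ on $\Omega$.

For $j\ge1$, partition $\Omega$ according to the index set $J$ of the $s-j$ largest prunable entries. Signed permutations of $I\setminus J$ preserve this piece, its Lebesgue measure and $c_j$, and they commute with $\mathcal R$. In the integral we may thus replace $\phi$ by its average $\phi_J$ over this group. We claim that
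$$
|c_j\mathcal R\phi_J|\lesssim h^2/d_2.\tag{9}
$$
Together with (8), this finishes the proof.

If $r_{j+1}\le L^3h$, then $|c_j|\lesssim h$ and $d_2\lesssim h$, so (9) holds.

Suppose $r_{j+1}>L^3h$. On the event $h|Z|\le\ell$, the points $y=T(x+hZ)$ and $y'=(x+hZ)_S$ satisfy the hypothesis of Lemma 3(a) for $Q_J$. Average (5) over the group and take $n=\lfloor(d_{j+1}/\ell)^2\rfloor$. The averaged source satisfies $|F_J|\lesssim1/d_2$. By (F3) and Lemma 3(a),
$$
|Q^n\phi_J(y)-Q^n\phi_J(y')|\lesssim h^2/d_{j+1}^2,
$$
$$
|Q^iF_J(y)-Q^iF_J(y')|\lesssim\frac1{(i+1)\,d_2(x)}\qquad(i<n).
$$
For $i\le(d_2(x)/\ell)^2$, the second bound uses (F2) to restrict $F_J$ to a set where $d_2\gtrsim d_2(x)$. For larger $i$, apply Lemma 3(a) to the invariant function $Q^{\lfloor i/2\rfloor}F_J$, which is $\lesssim1/d_2(x)$ everywhere by Lemma 3(c).

Summing over $i$ gives $|\mathcal R\phi_J|\lesssim h^2/d_{j+1}^2+h^2/d_2$. Since $|c_j|\lesssim d_{j+1}$ and $d_2\le d_{j+1}\le2$, (9) follows. ∎

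### A.4 Mixing

We use Harris' theorem in the following form [17]. Suppose a kernel $\Pi$ and a function $\Phi\ge1$ satisfy $\Pi\Phi\le\Phi/2+C$. Suppose also that, on a sufficiently large sublevel set of $\Phi$, any two measures $\Pi(x,\cdot)$, $\Pi(y,\cdot)$ have common mass at least $c>0$. Then
$$
\|\delta_x\Pi^i-\delta_y\Pi^i\|\le C'e^{-c'i}(\Phi(x)+\Phi(y)),
$$
where $c',C'$ depend only on these constants.

**Lemma 5.** For $n=\lceil L^3/\epsilon\rceil$ and $|x|\le CL$, we have $\|\delta_xP^n-\pi\|\lesssim h$.

*Proof.* For $|f|\le1$, the function $\phi=\epsilon\sum_{i<n}P^if$ satisfies $P\phi-\phi=\epsilon(P^nf-f)$. Lemma 4 gives $\|\pi P^n-\pi\|\lesssim h$. We show that $\|\delta_xP^n-\pi P^n\|$ is negligible.

Let $\tilde P$ use the gradient $g$ on $\{|x|\le L^2\}$ and $x$ outside. It satisfies (2). Started from $x$ or from $\pi$, it therefore agrees with $P$ w.o.p. for $n$ steps. Call $\lceil1/\epsilon\rceil$ steps a *unit*, and let $\Pi$ consist of $3s+2$ units of $\tilde P$. The drift condition follows from (2).

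We first prove the common mass condition for $Q$, started in a fixed ball. The process $|X_i|^2-iph^2$ is a supermartingale. Over finitely many units we can thus confine the path to a fixed larger ball, at an arbitrarily small loss of probability. By (F2), after one unit all retained prunable magnitudes exceed $1$ with probability bounded below.

From such a state, three units suffice to give one slot any prescribed available index and sign, and to end with all slot magnitudes above $1$, with probability bounded below. Indeed, require the other slots to stay above $1/2$ and end above $1$. The chosen slot then follows an independent one-slot chain w.o.p. It comes within $\ell$ of zero during the first unit with probability bounded below, and then regenerates within one unit with probability $1-o(1)$. After regeneration, its index and sign are uniform given its magnitude. That magnitude ends above $1$ with probability bounded below, by (F2).

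After $s$ such stages we reach a fixed support with positive prunable entries. In the last unit, up to negligible mass, the transition dominates that of Brownian motion killed when a retained prunable entry reaches $1/2$. Its density is bounded below on a fixed cube. This gives common mass $c>0$ for $Q$.

On paths in a fixed ball, the log likelihood ratio of $\tilde P$ to $Q$ is a martingale minus half its quadratic variation. That variation is $\frac\epsilon2\sum|g|^2\le C$. The ratio therefore exceeds some $c''>0$ outside an event of $Q$-probability $c/4$, and $\Pi$ has common mass at least $cc''/2$.

Harris' theorem now gives $\|\delta_x\tilde P^n-\pi\tilde P^n\|\le e^{CL^2-cL^3}$, which is negligible. ∎

## Appendix B. Convergence of latent variables

We compare the algorithm with a frozen chain over a look-back window, a standard device used for instance in [8]. Let $n=\lceil L^3/\epsilon\rceil$, so that $k'=k+1-n$. Lemma 1 and Assumption 3 give
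$$
\Big\|\max_{k'\le j\le k+1}|\theta_j-\theta_{k'}|\Big\|_{L^2}\le Cn\omega_k\lesssim q_k.\tag{10}
$$
On this window, the relative changes of $G_j$ and $\epsilon_j$ are at most $\zeta=Cn\omega_k$.

**Proof of Proposition 1.** We first compare single transitions from $\beta\in\mathsf X$ with $|\beta|\le2L$, for the same mini-batch. Before pruning, the vector is $y\sim\mathcal N(\beta-v,2\epsilon G)$, where $v=\epsilon Gg_\theta$. Describe it by the retained support $S$, the entries $y_S$, and the ratios
$$
y_i/t_i\in[-1,1]\quad(i\notin S),\qquad t_i=\sqrt{G_i}\,\min_{l\in S\cap I}|y_l|/\sqrt{G_l}.
$$
The range of these variables does not depend on the parameters. Their density is the Gaussian density of $y$ times $\prod_{i\notin S}t_i$.

Interpolate linearly between two parameter triples $(v,\epsilon,G)$ and $(v',\epsilon',G')$, holding these variables fixed. The derivative of $\log t_i$ is $O(\zeta)$. Discarded entries satisfy $|y_i|\le Ch(1+|Z|)$, because $T_G$ is a nearest-point map in the $G^{-1}$ norm. The derivative of the log density is therefore bounded by
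$$
C(\zeta+|v-v'|/h)(1+|Z|^2).
$$
Integrating the Fisher information along the interpolation shows that the squared Hellinger distance between the transitions is
$$
\lesssim\zeta^2+\epsilon|\theta-\theta'|^2.\tag{11}
$$

Now condition on $\mathcal F_{k'}$. Follow the algorithm until $|\theta_j-\theta_{k'}|>\sqrt{q_k}$, or until the norm of $\beta_j$ before step 3 exceeds $\log(j+1)$. From then on, use the kernel frozen at $(\theta_{k'},G_{k'-1},\epsilon_k)$. By (10) and Lemma 1, the unconditional probability of switching is $\lesssim q_k$.

By (11) and convexity, each conditional transition of this process is within squared Hellinger distance $\lesssim\zeta^2+\epsilon q_k$ of the frozen kernel. These bounds are deterministic, so the corresponding lower bounds on Hellinger affinities multiply. The squared total variation distance between the path laws is thus
$$
\lesssim n(\zeta^2+\epsilon q_k)\lesssim\omega_k^2/\epsilon^3+q_k\lesssim q_k.
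$$
Since $|\beta_{k'}|\le L$ w.o.p., Lemma 5 completes the proof. ∎

When $g$ is linear and independent of $\theta$ and step 3 is omitted, as in Section 5.1, no switching is needed for $\theta$. The norm threshold may then be taken to be $L^2$, which by (2) is not reached w.o.p. from any $|\beta_{k'}|\le L$. The conditional bound therefore holds uniformly over such starting points. This is the form used in Theorem 2.

**Proof of Theorem 1.** Put $e_k=\theta_k-\theta^*$, $x_k=\mathbb E|e_k|^2$ and $\mu'=\mu w_-$. The projection is nonexpansive, so Assumption 3 and Lemma 1 give
$$
x_{k+1}\le x_k+2\omega_k\mathbb E\langle e_k,w_kH(\theta_k,\beta_{k+1})\rangle+2\omega_kw_+(B+C\sqrt\epsilon)\sqrt{x_k}+C\omega_k^2.
$$
In the inner product, replace $(\theta_k,G_k)$ by $(\theta_{k'},G_{k'-1})$. By (10), the error is $\lesssim q_k$.

Next replace the conditional law of $\beta_{k+1}$ by $\pi_{\theta_{k'},G_{k'-1}}$. The region $|\beta|>L$ contributes negligibly, and $|H|\lesssim1$ elsewhere. By Proposition 1 and Cauchy–Schwarz, the error is $\lesssim\sqrt{q_kx_{k'}}+q_k$.

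Finally, $\pi_{\theta,G}(wH)=\bar H(\theta)/\pi_\theta(1/w)$, and $1/\pi_\theta(1/w)\ge w_-$. Assumption 2 and $|x_k-x_{k'}|\lesssim q_k$ yield
$$
\mathbb E\langle e_k,w_kH(\theta_k,\beta_{k+1})\rangle\le-\mu'x_k+L^C\big(\sqrt{q_kx_k}+q_k\big).
$$
Two applications of Young's inequality give, with $\psi_k=q_k(\log k)^{C}$ and a larger $C$,
$$
x_{k+1}\le(1-\mu'\omega_k)x_k+\omega_k\big(2w_+^2B^2/\mu'+\psi_k\big).
$$
The sequence $q_k$ decays with exponent $\min(a,2\gamma-3a)\le1/2$. Assumption 3 therefore implies $\psi_{k+1}\ge(1-\tfrac34\mu'\omega_k)\psi_k$ for large $k$. For a sufficiently large $K\ge4/\mu'$, induction gives
$$
x_k\le2(w_+B/\mu')^2+K\psi_k.
$$
One more logarithm absorbs $K$. ∎
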